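\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Convergence Proof for Adaptive Event-triggered Affine Formation Control of Linear Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Liu, Shu, and Lam proposed adaptive event-triggered protocols that steer linear agents on an undirected graph to a constant affine formation. This paper gives a short proof of their theorems, with the protocols unchanged. As in their work, the leaders span the space affinely, the stress matrix is positive semi-definite with maximal rank, and each leader's target can be held by a constant input. The adaptive laws make the energy of every error signal at most linear in the triggering parameters, while the triggering rule bounds the square of these parameters by the same energies. The parameters are therefore bounded, and convergence and the absence of Zeno behavior follow. The argument admits any stabilizing feedback gain and square-integrable disturbances, so the output-based theorem, for any stable observer, follows from the state-based one.
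\end{abstract}

\begin{IEEEkeywords}
Adaptive event-triggering, affine formation, energy estimate, output feedback, Zeno behavior
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{ormation} control asks the members of a multi-agent system (MAS) to reach a prescribed shape by exchanging information with their neighbors. In many tasks that shape must also be rotated, scaled, or sheared. Stress matrices suit this purpose, since a stress that balances one configuration balances all of its affine images. Reference \cite{Lin} gave graphical conditions for stabilizing such formations, and Reference \cite{Zhao} showed how a few leaders select the affine image. High-order agents were treated in \cite{Chen,Xu}.

Event-triggered control replaces continuous communication by occasional broadcasts. Reference \cite{Yang} applied it to affine formations and obtained practical convergence. For consensus, adaptive gains on the edges \cite{ChengLi} or on the nodes \cite{ChengLv} remove the need for global information about the graph, and Reference \cite{Yan} developed an adaptive event-triggered observer for time-varying formations. Building on the latter, Liu, Liu, Shu, and Lam \cite{Liu} designed affine formation protocols for general linear agents, in which both the coupling gains and the triggering functions adapt.

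The only earlier analysis of these protocols known to us is the one in \cite{Liu}. Its main result, Theorem 1, uses a three-part Lyapunov function with seven coupled constants. The output-based result repeats the computation with four parts and eight constants, and Zeno behavior is treated by further differential inequalities.

This paper replaces those computations by a comparison of quadratic and linear growth. The underlying idea comes from high-gain adaptive stabilization \cite{Willems,Ilchmann}, where a gain with $\dot k=\|y\|^2$ records the energy of $y$ and is bounded through an integrated inequality. Our contributions are the following.
\begin{enumerate}
\item[1)] Under the assumptions of \cite{Liu}, recalled below, we prove its state-based convergence and Zeno theorems together. There is no Lyapunov function for the whole network, and no constant has to be chosen.
\item[2)] One square-root estimate controls all the coupling gains. It also replaces a matrix inequality used in \cite{Liu} that can fail when neighboring gains differ widely.
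\item[3)] The output-based theorems are deduced from the state-based one. The feedback and observer gains only need to be stabilizing, so the condition $\lambda_{\min}(R_1)>1/2$ on the Riccati weight in \cite[Theorem 3]{Liu} can be dropped.
\end{enumerate}

Section \ref{sec:pre} fixes the setting, and Section \ref{sec:main} contains the protocols and proofs. Section \ref{sec:ex} illustrates the square-root estimate, and Section \ref{sec:con} concludes.

\noindent{\bf Notations:} We write $\|\cdot\|$ for Euclidean and spectral norms, $\otimes$ for the Kronecker product, and $\mathbf 1$ for a vector of ones. The energy of a signal $x$ up to time $t$ is $\|x\|_t^2=\int_0^t\|x(s)\|^2ds$, and $L_2$ is the space of signals with finite energy on $[0,\infty)$. The relation $X\lesssim Y$ means $X\le cY$ for a constant $c$. This constant may depend on the system, the design, the initial values, and the disturbance, but not on time or on the index of an event. Relations involving derivatives hold almost everywhere.

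\section{Preliminaries}\label{sec:pre}
\subsection{Graph Theory}
The agents are the nodes $V=\{1,\dots,n\}$ of an undirected graph. The first $n_l$ form the leader set $V_l$, and the other $n_f$ form the follower set $V_f$. Edges carry real weights $w_{ij}=w_{ji}$, and $w_{ij}=0$ for all other pairs. The matrix $\Omega$ has entries $[\Omega]_{ii}=\sum_jw_{ij}$ and $[\Omega]_{ij}=-w_{ij}$ for $i\ne j$. Its follower rows are partitioned as $[\Omega_{fl},\Omega_{ff}]$. Given vectors $x_i$, their stack is $x$, and the stacks over $V_l$ and $V_f$ are $x_l$ and $x_f$.

\subsection{Affine Formation}
Fix a nominal configuration $a_1,\dots,a_n\in\mathbb R^d$, and let $\bar P(a)$ be the $n\times(d+1)$ matrix with rows $[a_i^T,1]$. Throughout, $\Omega$ is an equilibrium stress matrix of this configuration, that is, $\Omega\bar P(a)=0$.

\begin{assumption}\label{as:1}
The affine span of $\{a_i\}_{i\in V_l}$ is $\mathbb R^d$.
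\end{assumption}
\begin{assumption}\label{as:2}
$\Omega\succeq0$ and $\operatorname{rank}\Omega=n-d-1$.
\end{assumption}

\begin{remark}\label{rem:pd}
These assumptions give $\Omega_{ff}\succ0$, as is known from \cite{Zhao}. Indeed, the columns of $\bar P(a)$ are independent by Assumption \ref{as:1}, so they span $\ker\Omega$ by Assumption \ref{as:2}. If $x^T\Omega_{ff}x=0$, then $[0;x]\in\ker\Omega$, and hence $[0;x]=\bar P(a)b$ for some $b$. The leader rows force $b=0$, so $x=0$.
\end{remark}

\subsection{Problem Statement}
The agents obey
\begin{equation}\label{eq:plant}
\dot p_i=Ap_i+Bu_i+\omega_i,\qquad q_i=Cp_i,\qquad i\in V,
\end{equation}
with state $p_i\in\mathbb R^d$, input $u_i\in\mathbb R^m$, output $q_i\in\mathbb R^r$, and disturbance $\omega_i\in L_2$. The model of \cite{Liu} is the case $\omega=0$. Given constant leader targets $p_l^*$, the affine formation problem is to achieve
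\begin{equation}\label{eq:goal}
p_l-p_l^*\to0,\qquad p_f+(\Omega_{ff}^{-1}\Omega_{fl}\otimes I_d)p_l\to0
\end{equation}
as $t\to\infty$ without Zeno behavior, that is, with finitely many events in every bounded time interval.

We use two textbook facts about locally absolutely continuous signals.
\begin{enumerate}
\item[(F1)] If $\dot x=Mx+b$ with $M$ Hurwitz, then $\|x\|_t^2\lesssim1+\|b\|_t^2$. Indeed, $e^{Mt}x(0)$ is in $L_2$, and Young's convolution inequality bounds the norm of the forced response by $\|b\|_t\int_0^\infty\|e^{Ms}\|ds$.
\item[(F2)] If $x,\dot x\in L_2$, then $x\to0$; see also \cite{Farkas}. Indeed, $\|x\|^2$ has the integrable derivative $2x^T\dot x$, so it has a limit, which must be zero.
\end{enumerate}

\section{Main Results}\label{sec:main}
\subsection{State-based Event-triggered Affine Formation}
We first recall the protocol of \cite{Liu}. Each leader has a constant compensation $v_i\in\mathbb R^m$, and each follower maintains an estimate $y_i\in\mathbb R^m$ of its own compensation. Between its events $t_k^i$ and $t_{k+1}^i$, agent $i$ holds $\hat p_i=p_i(t_k^i)$ and, if it is a follower, $\hat y_i=y_i(t_k^i)$. The measurement errors are $\epsilon_{p_i}=\hat p_i-p_i$ for $i\in V$ and $\epsilon_{y_i}=\hat y_i-y_i$ for $i\in V_f$. With the convention $\hat y_i=v_i$ for leaders, put
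\begin{equation*}
\hat\xi_i=\sum_{j\in V}w_{ij}(\hat p_i-\hat p_j),\qquad
\hat\theta_i=\sum_{j\in V}w_{ij}(\hat y_i-\hat y_j)
\end{equation*}
for $i\in V_f$. The controller is
\begin{equation}\label{eq:ctrl}
\left\{\begin{aligned}
&u_i=K\hat p_i+\hat y_i, && i\in V,\\
&\dot y_i=-d_i\hat\theta_i,\quad \dot d_i=\|\hat\theta_i\|^2,\quad d_i(0)>1, && i\in V_f.
\end{aligned}\right.
\end{equation}
Events occur at $t_0^i=0$ and
\begin{equation}\label{eq:event}
t_{k+1}^i=\inf\{t>t_k^i\mid f_i(t)>0\},
\end{equation}
where, for positive constants $\mu_1,\mu_2,\varpi_1,\varpi_2$,
\begin{align}
f_i&=\begin{cases}
h_i-\|\hat p_i-p_i^*\|^2-\mu_1e^{-\varpi_1t},& i\in V_l,\\
h_i-\|\hat\xi_i\|^2-\|\hat\theta_i\|^2-\mu_2e^{-\varpi_2t},& i\in V_f,
\end{cases}\label{eq:f}\\
h_i&=\begin{cases}
\gamma_i\|\epsilon_{p_i}\|^2,& i\in V_l,\\
\varphi_i\|\epsilon_{p_i}\|^2+\phi_id_i\|\epsilon_{y_i}\|^2,& i\in V_f.
\end{cases}\label{eq:h}
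\end{align}
The triggering parameters $\gamma_i$ ($i\in V_l$) and $\varphi_i,\phi_i$ ($i\in V_f$) evolve by
\begin{equation}\label{eq:adapt}
\dot\gamma_i=\|\epsilon_{p_i}\|^2,\quad
\dot\varphi_i=\|\epsilon_{p_i}\|^2,\quad
\dot\phi_i=d_i\|\epsilon_{y_i}\|^2.
\end{equation}

Solutions are constructed event by event. While all samples are held, $p$ solves a linear equation and the other variables follow by successive integration, so nothing escapes between events. An agent that has just sampled has $h_i=0$ and $f_i<0$ whatever its neighbors send, so it triggers at most once at any instant. A solution therefore extends to an interval $[0,t_\infty)$, where $t_\infty<\infty$ only if some agent triggers infinitely often before $t_\infty$. On this interval, $f_i\le0$ except possibly at event instants.

The following theorem contains \cite[Theorems 1 and 2]{Liu}. We state them together because the limits in \eqref{eq:goal} require $t_\infty=\infty$.

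\begin{theorem}\label{th:state}
Let Assumptions \ref{as:1}--\ref{as:2} hold, let $H=A+BK$ be Hurwitz, and let $Hp_i^*+Bv_i=0$ for $i\in V_l$. Then, for all initial values with $d_i(0)>1$, the MAS \eqref{eq:plant} under \eqref{eq:ctrl}--\eqref{eq:adapt} has no Zeno behavior and achieves \eqref{eq:goal}. Moreover, all $y_i,d_i,\gamma_i,\varphi_i,\phi_i$ have finite limits.

For a stabilizable pair $(A,B)$, one may take $K=-B^TP$, where $P\succ0$ solves $PA+A^TP-PBB^TP+R_1=0$ with $R_1\succ0$.
\end{theorem}

\begin{proof}
The Riccati gain gives $PH+H^TP=-R_1-PBB^TP\prec0$, so it makes $H$ Hurwitz. We turn to the main assertion.

Extend the targets and compensations to the followers by
\begin{equation*}
p_f^*=-(\Omega_{ff}^{-1}\Omega_{fl}\otimes I_d)p_l^*,\quad
v_f=-(\Omega_{ff}^{-1}\Omega_{fl}\otimes I_m)v_l.
\end{equation*}
By linearity, $Hp_i^*+Bv_i=0$ for every $i\in V$. Put $\tilde p=p-p^*$, $L=\Omega_{ff}\otimes I_m\succ0$, and $\theta_f=L(y_f-v_f)$. The definitions give
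\begin{align}
\hat\xi_f&=([\Omega_{fl},\Omega_{ff}]\otimes I_d)(\tilde p+\epsilon_p),\label{eq:xi}\\
\hat\theta_f&=L(\hat y_f-v_f)=\theta_f+L\epsilon_y,\label{eq:theta}\\
\dot{\tilde p}_i&=H\tilde p_i+BK\epsilon_{p_i}+B(\hat y_i-v_i)+\omega_i,\quad i\in V.\label{eq:err}
\end{align}
Collect all the triggering parameters $\gamma_i,\varphi_i,\phi_i$ in one vector $g$, and set $N(t)=1+\|g(t)\|$ for $t<t_\infty$.

\emph{Step 1: The energies are at most linear in $g$.}
Since $d_i>1$, summing and integrating \eqref{eq:adapt} yields
\begin{equation}\label{eq:E1}
\|\epsilon_p\|_t^2+\|\epsilon_y\|_t^2\le\mathbf 1^T(g(t)-g(0))\lesssim N(t).
\end{equation}
Let $U=(2\theta_f^TL^{-1}\theta_f+\sum_{i\in V_f}d_i^2)^{1/2}$, so that $1<d_i\le U$. By \eqref{eq:ctrl} and \eqref{eq:theta},
\begin{align}
U\dot U&=\sum_{i\in V_f}d_i\big(\|\hat\theta_i\|^2-2\theta_i^T\hat\theta_i\big)\notag\\
&\le\sum_{i\in V_f}d_i\|\hat\theta_i-\theta_i\|^2\le U\|L\epsilon_y\|^2.\label{eq:U}
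\end{align}
Dividing by $U$ and integrating gives $U(t)\le U(0)+\|L\epsilon_y\|_t^2\lesssim N(t)$. Hence
\begin{equation}\label{eq:E2}
\|\hat\theta_f\|_t^2=\sum_{i\in V_f}(d_i(t)-d_i(0))\le n_fU(t)\lesssim N(t).
\end{equation}
In \eqref{eq:err} we have $\hat y_l-v_l=0$, $\hat y_f-v_f=L^{-1}\hat\theta_f$, and $\omega\in L_2$. Thus (F1) gives
\begin{equation}\label{eq:E3}
\|\tilde p\|_t^2\lesssim1+\|\epsilon_p\|_t^2+\|\hat\theta_f\|_t^2\lesssim N(t).
\end{equation}

\emph{Step 2: The triggering rule bounds the square of $g$.}
By \eqref{eq:h} and \eqref{eq:adapt}, $\sum_ih_i=g^T\dot g$. Sum the inequalities $f_i\le0$ and integrate. Using \eqref{eq:xi} and then Step 1, we obtain
\begin{equation}\label{eq:key}
\|g(t)\|^2\lesssim1+\|\tilde p+\epsilon_p\|_t^2+\|\hat\theta_f\|_t^2\lesssim1+\|g(t)\|.
\end{equation}
Therefore $g$ is bounded on $[0,t_\infty)$. By Step 1, the gains $d_i$ are bounded and $\epsilon_p,\epsilon_y,\hat\theta_f,\tilde p$ have finite energy on this interval. So do $\theta_f$, $\dot p$, and $\dot y_f$, by \eqref{eq:theta}, \eqref{eq:err}, and \eqref{eq:ctrl}, respectively.

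\emph{Step 3: Zeno behavior and convergence.}
For $t\in[t_k^i,t_{k+1}^i)$, the Cauchy--Schwarz inequality gives $\|\epsilon_{p_i}(t)\|^2\le(t-t_k^i)\|\dot p_i\|_t^2$, and likewise for $\epsilon_{y_i}$. Hence $h_i(t)\lesssim t-t_k^i$. The function $h_i$ is continuous while agent $i$ holds its sample, and by \eqref{eq:f} it must reach the exponential term for the agent to trigger. With $\varpi=\max\{\varpi_1,\varpi_2\}$, consecutive events thus satisfy
\begin{equation}\label{eq:dwell}
e^{-\varpi t_{k+1}^i}\lesssim t_{k+1}^i-t_k^i.
\end{equation}
Every bounded interval therefore contains finitely many events, and $t_\infty=\infty$. Now (F2) gives $\tilde p\to0$ and $\theta_f\to0$, which imply \eqref{eq:goal} and $y_f\to v_f$. The adaptive parameters converge because they are nondecreasing and bounded.
\end{proof}

\begin{remark}\label{rem:gap}
The two terms of $U^2$ occur, up to weights and a shift of $d_i$, in the Lyapunov function of \cite{Liu}, and so does the cancellation of cross terms in \eqref{eq:U}. The arguments differ in how they treat what remains. Write $D=\operatorname{diag}\{d_i\}$. When inequalities (12), (13), and (15) of \cite{Liu} are combined, the bound
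\begin{equation}\label{eq:bad}
\Omega_{ff}D\Omega_{ff}-\beta_2D\preceq(\|\Omega_{ff}^2\|-\beta_2)I_{n_f}
\end{equation}
is used for a fixed large constant $\beta_2$. For two followers with $w_{ij}\ne0$, the diagonal entry of the left side at follower $i$ is at least $w_{ij}^2d_j-\beta_2d_i$. So \eqref{eq:bad} fails when $d_j/d_i$ is large, and no bound on this ratio has been established at that point. Taking the square root avoids the issue, because the factor $U$ on the left of \eqref{eq:U} cancels the largest gain.
\end{remark}

\begin{remark}
Excluding Zeno behavior through the exponential term of the threshold is a standard device, also used in \cite{ChengLi,Liu}. As in those works, the lower bound \eqref{eq:dwell} on the inter-event times is uniform only on bounded time intervals.
\end{remark}

\subsection{Output-based Event-triggered Affine Formation}
When only $q_i$ is measured, the protocol of \cite{Liu} equips each agent with the observer
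\begin{equation}\label{eq:obs}
\dot z_i=Az_i+Bu_i+F(Cz_i-q_i),\qquad i\in V.
\end{equation}
It then applies \eqref{eq:ctrl}--\eqref{eq:adapt} with $z_i$ in place of $p_i$ in all samples and measurement errors, and with the threshold constants renamed. The following theorem contains \cite[Theorems 3 and 4]{Liu}.

\begin{theorem}\label{th:output}
Let the hypotheses of Theorem \ref{th:state} hold, and let $A+FC$ be Hurwitz. Then the conclusions of Theorem \ref{th:state} hold for the output-based protocol with any $z(0)$, and $z-p\to0$.

For a detectable pair $(A,C)$, one may take $F=-QC^T$, where $Q\succ0$ solves $QA^T+AQ-QC^TCQ+R_2=0$ with $R_2\succ0$.
\end{theorem}

\begin{proof}
The Riccati gain makes $A+FC$ Hurwitz, since
\begin{equation*}
(A+FC)Q+Q(A+FC)^T=-R_2-QC^TCQ\prec0.
\end{equation*}
Whatever the inputs and events, $z_i-p_i$ coincides with the solution $\delta_i$ on $[0,\infty)$ of
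\begin{equation*}
\dot\delta_i=(A+FC)\delta_i-\omega_i,\qquad\delta_i(0)=z_i(0)-p_i(0).
\end{equation*}
By (F1), $\delta_i\in L_2$. Then $\dot\delta_i\in L_2$, and $\delta_i\to0$ by (F2). The observer reads $\dot z_i=Az_i+Bu_i+FC\delta_i$, which is \eqref{eq:plant} with the disturbance $FC\delta_i\in L_2$. Theorem \ref{th:state} therefore applies to $z$, and $p=z-\delta$ has the same limit as $z$.
\end{proof}

\section{Numerical Example}\label{sec:ex}
A hand calculation illustrates Remark \ref{rem:gap}. Take four affinely independent leaders and two followers in $\mathbb R^3$, and let the rows of $W\in\mathbb R^{2\times4}$ be the barycentric coordinates of the followers. On the complete graph, the stress matrix
\begin{equation*}
\Omega=[-W,I_2]^T\begin{bmatrix}2&-1\\-1&2\end{bmatrix}[-W,I_2]
\end{equation*}
is positive semi-definite of rank two, so Assumptions \ref{as:1}--\ref{as:2} hold. The middle factor is $\Omega_{ff}$, and $\|\Omega_{ff}^2\|=9$.

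Let $m=1$, $D=\operatorname{diag}\{2,s\}$ with $s>1$, and $\epsilon_y=[1,0]^T$. Then $\epsilon_y^T\Omega_{ff}D\Omega_{ff}\epsilon_y=8+s$. Inequality \eqref{eq:bad} would require $8+s-2\beta_2\le9-\beta_2$, which is false for $s>\beta_2+1$. In contrast, \eqref{eq:U} gives
\begin{equation*}
\dot U\le\frac{8+s}{\sqrt{4+s^2}}\le\sqrt{17}
\end{equation*}
for every $s$. This example concerns only an intermediate inequality of \cite{Liu}. The theorems stated there are true, by Theorems \ref{th:state} and \ref{th:output}.

\section{Conclusions}\label{sec:con}
The convergence of the protocols in \cite{Liu} comes down to the inequality $\|g\|^2\lesssim1+\|g\|$ for their triggering parameters. The resulting energy bounds also exclude Zeno behavior and absorb the observer error. The proof uses a symmetric stress matrix in \eqref{eq:U} and constant targets in \eqref{eq:err}, so directed graphs and moving targets would need further arguments.

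\begin{thebibliography}{99}
\bibitem{Lin} Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, ``Necessary and sufficient graphical conditions for affine formation control,'' \emph{IEEE Trans. Autom. Control}, vol. 61, pp. 2877--2891, 2016.
\bibitem{Zhao} S. Zhao, ``Affine formation maneuver control of multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 63, pp. 4140--4155, 2018.
\bibitem{Chen} L. Chen, J. Mei, C. Li, and G. Ma, ``Distributed leader-follower affine formation maneuver control for high-order multiagent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 65, pp. 4941--4948, 2020.
\bibitem{Xu} Y. Xu, S. Zhao, D. Luo, and Y. You, ``Affine formation maneuver control of high-order multi-agent systems over directed networks,'' \emph{Automatica}, vol. 118, Art. no. 109004, 2020.
\bibitem{Yang} J. Yang, H. Yu, and T. Chen, ``Affine formation maneuver control of event-triggered multi-agent systems,'' \emph{IFAC-PapersOnLine}, vol. 53, pp. 3391--3396, 2020.
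\bibitem{ChengLi} B. Cheng and Z. Li, ``Fully distributed event-triggered protocols for linear multiagent networks,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019, arXiv:1807.05326.
\bibitem{ChengLv} B. Cheng, Y. Lv, Z. Li, and Z. Duan, ``Discrete communication and control updating in event-triggered consensus,'' arXiv:2210.17313, 2022.
\bibitem{Yan} B. Yan, P. Shi, and C.-C. Lim, ``Robust formation control for nonlinear heterogeneous multiagent systems based on adaptive event-triggered strategy,'' \emph{IEEE Trans. Autom. Sci. Eng.}, vol. 19, no. 4, pp. 2788--2800, 2022.
\bibitem{Liu} C. Liu, J. J. R. Liu, Z. Shu, and J. Lam, ``Distributed affine formation control of linear multi-agent systems with adaptive event-triggering,'' arXiv:2506.16797, 2025.
\bibitem{Willems} J. C. Willems and C. I. Byrnes, ``Global adaptive stabilization in the absence of information on the sign of the high frequency gain,'' in \emph{Analysis and Optimization of Systems}, Lecture Notes in Control and Information Sciences, vol. 62. Springer, 1984, pp. 49--57.
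\bibitem{Ilchmann} A. Ilchmann and H. Logemann, ``High-gain adaptive stabilization of multivariable linear systems---revisited,'' \emph{Syst. Control Lett.}, vol. 18, 1992.
\bibitem{Farkas} B. Farkas and S.-A. Wegner, ``Variations on Barb\u{a}lat's lemma,'' \emph{Amer. Math. Monthly}, vol. 123, no. 8, pp. 825--830, 2016.
\end{thebibliography}
\end{document}
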